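\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\xh}{\hat{\mathbf{x}}_\theta}
\newcommand{\eh}{\hat{\boldsymbol{\epsilon}}_\theta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\KL}[2]{D_{KL}\big(#1\,\|\,#2\big)}
\newtheorem{theorem}{Theorem}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Monotonic Diffusion Objectives as the ELBO,\\ without Computing the Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
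\citet{kg} showed that a diffusion loss with monotonic weighting equals, up to a constant, the negative evidence lower bound (ELBO) of data augmented with Gaussian noise. Existing derivations first solve for the reverse step of the forward process, by Gaussian conditioning or by reversing an SDE, and then evaluate a KL divergence from the solution.

We give a proof that needs neither calculation. By Bayes' rule, the KL divergence of one step is a quadratic function of the predicted datapoint, with a leading coefficient that can be read off the marginals. It is nonnegative, and it vanishes when the prediction is correct. These facts determine it.

Summing over steps and averaging over the augmentation level gives the theorem, for the whole model family and every monotonic weighting, with explicit constants.
\end{abstract}

\section{Introduction}

Diffusion models began as latent variable models trained on the ELBO \citep{sohl}. The objectives that made them successful \citep{songermon,ho} weight the noise levels differently from the ELBO. \citet{kg} explained what such a weighting does: if it increases with the amount of noise, the objective is still an ELBO, for data to which a random amount of Gaussian noise has been added.

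Most of the work behind their theorem lies in a formula imported from \citet[Appendices A and E]{vdm}, which gives the KL divergence between the posterior $q(\z_s|\z_t,\x)$ and one step of the model. To derive it, one writes down the forward transition density, computes the mean and variance of the posterior, substitutes them into the KL formula for Gaussians, and simplifies until only a difference of signal-to-noise ratios remains. \citet{kg} turn this formula into a time derivative, integrate by parts, and interpret the boundary terms.

We replace the Gaussian calculation by the observation that a parabola is determined by its leading coefficient and its vertex. The plan is:
\begin{itemize}
\item Sections \ref{sec:model} and \ref{sec:obj} define the model, the ELBO and the weighted loss.
\item Section \ref{sec:main} states the theorem and contains its entire proof. As in the original proof, continuous time means the limit of infinitely many steps.
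\item Appendix \ref{app:sde}, which that proof does not use, checks that the theorem also holds when the model is defined as the path law of the reverse SDE.
\end{itemize}

\subsection{Related work}

Theorem \ref{thm:main} is due to \citet{kg}, as is the reading of the weighting as a distribution function. \citet[Section 4.7]{ribeiro} give an expanded account of their proof. The shortest earlier argument we know is that of \citet[Theorem 2]{shi}, whose bounds differ from the ELBOs below by parameter-free terms. They replace integration by parts with an exchange of two sums, and our averaging step is the same exchange. Their argument still rests on the explicit posterior and the resulting one-step formula of \citet{ho} and \citet{vdm}. The decomposition of the ELBO into one KL divergence per step, which we also use, goes back to \citet{sohl}.

A second route to the unweighted ELBO goes through SDEs and Girsanov's theorem \citep{songml,huang}. The coordinates of stochastic localization \citep{eldan,montanari} shorten both routes, by turning the reverse process into a Brownian motion with drift. This is again a way of solving for the reverse step.

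Our parabola argument is the Gaussian case of a classical fact: in an exponential family, the KL divergence is a Bregman divergence of the log-partition function \citep[see][Appendix A.1]{brekelmans}. Our contribution is to apply this idea to the reverse step while leaving that step unsolved. We are not aware of an earlier derivation of the diffusion loss that does so. Table \ref{tab:compare} compares the routes.

\begin{table}[t]
\caption{What each derivation requires once its cited lemmas are unfolded. The three derivations on a time grid all use the Markov factorization and a Riemann sum.}
\label{tab:compare}
\centering\scriptsize
\begin{tabular}{llll}
\toprule
\textbf{Derivation} & \textbf{Explicit formulas needed} & \textbf{KL obtained from} & \textbf{Weighting handled by}\\
\midrule
\citet{kg} & marginals, transitions, posterior & Gaussian KL formula, algebra & derivative, integration by parts\\
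\citet{shi} & marginals, transitions, posterior & Gaussian KL formula, algebra & exchange of sums\\
SDE route & marginals, forward and reverse SDE & Girsanov's theorem & either of the above\\
This paper & marginals & $D_{KL}\ge 0$ & exchange of integrals\\
\bottomrule
\end{tabular}
\end{table}

\section{Model}
\label{sec:model}

We use the model family of \citet{vdm} and \citet{kg}, and fix a datapoint $\x\in\R^d$.

\subsection{Forward process and noise schedule}

The forward process $(\z_t)_{t\in[0,1]}$ has marginals
\begin{equation}
q(\z_t|\x)=\cN(\z_t;\alpha_t\x,\sigma_t^2\I),
\label{eq:marginal}
\end{equation}
where $\alpha_t,\sigma_t>0$ are continuous and piecewise $C^1$. The \emph{signal-to-noise ratio} $\gamma_t:=\alpha_t^2/\sigma_t^2$ is strictly decreasing, and $\lambda_t:=\log\gamma_t$. The process is Markov, with Gaussian transition densities $q(\z_t|\z_s)$, $s<t$, that do not depend on the datapoint. For any vector $\bu\in\R^d$ in the role of the datapoint, the \emph{posterior} is the Gaussian density
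\begin{equation}
q(\z_s|\z_t,\bu)=q(\z_t|\z_s)\,\frac{q(\z_s|\bu)}{q(\z_t|\bu)}.
\label{eq:bayes}
\end{equation}

\subsection{Generative model}

A noise-prediction network $\eh$ defines a denoiser $\xh(\z;\lambda_t):=(\z-\sigma_t\eh(\z;\lambda_t))/\alpha_t$. The model draws $\z_1$ from a fixed prior and then takes posterior steps, using the denoiser's output as the datapoint. On a grid $G=\{t=t_0<\dots<t_n=1\}$ of $[t,1]$, the variables $\z_G:=(\z_{t_0},\dots,\z_{t_n})$ therefore have density
\begin{equation}
p^G(\z_G):=p(\z_1)\prod_{i=1}^n q\big(\z_{t_{i-1}}\,\big|\,\z_{t_i},\,\bu=\xh(\z_{t_i};\lambda_{t_i})\big).
\label{eq:model}
\end{equation}
We write $\lim_G$ for the continuous-time limit, in which the largest step of the grid tends to zero.

\section{Objectives}
\label{sec:obj}

\paragraph{The ELBO of noisy data.}
Regard $\z_t$ as the observation and $\tilde\z:=(\z_{t_1},\dots,\z_{t_n})$ as latent. The ELBO is
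\begin{equation}
\ELBO^G_t(\z_t):=\E_{q(\tilde\z|\z_t)}\left[\log\frac{p^G(\z_t,\tilde\z)}{q(\tilde\z|\z_t)}\right],
\label{eq:elbo}
\end{equation}
which is at most $\log p^G(\z_t)$ by Jensen's inequality. In continuous time, the expected ELBO and the joint KL divergence are
\[
\overline{\ELBO}_t(\x):=\lim_G\E_{q(\z_t|\x)}\big[\ELBO^G_t(\z_t)\big],
\qquad
\cL(t;\x):=\lim_G\KL{q(\z_G|\x)}{p^G(\z_G)}.
\]
The proof will show that both limits exist. Two quantities that do not depend on $\theta$ will appear: the prior loss $K:=\KL{q(\z_1|\x)}{p(\z_1)}$, and the entropy $H_t:=\frac d2\log(2\pi e\sigma_t^2)$ of $q(\z_t|\x)$.

\paragraph{The weighted loss.}
Let $\z_t=\alpha_t\x+\sigma_t\eps$ with $\eps\sim\cN(0,\I)$, and let $m(t):=\E\|\xh(\z_t;\lambda_t)-\x\|^2$. The weighted loss is
\begin{equation}
\cL_w(\x):=\int_0^1 w(\lambda_t)\,\ell(t)\,dt,
\qquad
\ell(t):=-\tfrac12\lambda_t'\,\E\|\eh(\z_t;\lambda_t)-\eps\|^2=-\tfrac12\gamma_t'\,m(t).
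\label{eq:loss}
\end{equation}
The two forms of $\ell$ agree because $\eh-\eps=\sqrt{\gamma_t}\,(\x-\xh)$.

\citet{kg} leave regularity implicit. We ask only that $K$ be finite and $m$ be Riemann integrable. This holds, for example, for a Gaussian prior and a continuous network of polynomial growth in $\z$, uniformly in $t$.

\paragraph{Monotonic weightings.}
A weighting $w\ge0$, not identically zero, is \emph{monotonic} if $w(\lambda_t)$ is nondecreasing in $t$. Rescale it so that $w(\lambda_1)=1$. Its values at its countably many jumps do not affect the loss, so we take it right-continuous in $t$. It is then the distribution function of a probability measure $p_w$ on $[0,1]$:
\begin{equation}
p_w([0,s])=w(\lambda_s).
\label{eq:cdf}
\end{equation}
For smooth $w$, this measure has density $\frac{d}{dt}w(\lambda_t)$ and an atom of mass $w(\lambda_0)$ at $t=0$. \emph{Data augmentation} means drawing $t\sim p_w$ and replacing $\x$ by $\z_t\sim q(\z_t|\x)$.

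\section{The weighted loss as the ELBO of augmented data}
\label{sec:main}

\begin{mdframed}
\begin{theorem}[\citealp{kg}]
\label{thm:main}
For every monotonic weighting $w$ and every datapoint $\x$,
\begin{equation}
\cL_w(\x)+K\;=\;\E_{t\sim p_w}\big[\cL(t;\x)\big]\;=\;-\E_{t\sim p_w}\big[\overline{\ELBO}_t(\x)+H_t\big].
\label{eq:main}
\end{equation}
Thus the weighted loss and the negative expected ELBO of the augmented data differ by a constant that does not depend on $\theta$.
\end{theorem}
\end{mdframed}

\begin{proof}
\textbf{One step.} Fix $s<t$ and $\z_t$, and let $D(\bu):=\KL{q(\z_s|\z_t,\x)}{q(\z_s|\z_t,\bu)}$. By \eqref{eq:marginal} and \eqref{eq:bayes},
\[
-\log q(\z_s|\z_t,\bu)=\frac{\|\z_s-\alpha_s\bu\|^2}{2\sigma_s^2}-\frac{\|\z_t-\alpha_t\bu\|^2}{2\sigma_t^2}+(\text{terms without }\bu).
\]
Averaging over the Gaussian $q(\z_s|\z_t,\x)$ shows that $D(\bu)$ equals $\frac12(\gamma_s-\gamma_t)\|\bu\|^2$ plus an affine function of $\bu$. Since $D\ge0$ and $D(\x)=0$, both $D$ and its gradient vanish at $\x$. Hence
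\begin{equation}
\boxed{\;D(\bu)=\tfrac12(\gamma_s-\gamma_t)\,\|\bu-\x\|^2.\;}
\label{eq:step}
\end{equation}
This holds for every pair $(\z_t,\bu)$, so we may take $\bu=\xh(\z_t;\lambda_t)$.

\medskip\noindent
\textbf{Sum over steps.} Multiplying \eqref{eq:bayes} along a grid $G$ of $[t,1]$, the marginals telescope, and we get $q(\z_G|\x)=q(\z_1|\x)\prod_i q(\z_{t_{i-1}}|\z_{t_i},\x)$. Divide by \eqref{eq:model}, take the expected logarithm, and apply \eqref{eq:step} to each step:
\begin{equation}
\cL(t;\x)=\lim_G\Big[K+\tfrac12\sum_{i=1}^n(\gamma_{t_{i-1}}-\gamma_{t_i})\,m(t_i)\Big]=K+\int_t^1\ell(s)\,ds.
\label{eq:tail}
\end{equation}

\medskip\noindent
\textbf{Average over $t$.} When $t\sim p_w$, a given $s$ lies in $[t,1]$ with probability $w(\lambda_s)$. As $\ell\ge0$, we may exchange the expectation and the integral:
\begin{equation}
\E_{t\sim p_w}\big[\cL(t;\x)\big]=K+\int_0^1 w(\lambda_s)\,\ell(s)\,ds=K+\cL_w(\x).
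\label{eq:average}
\end{equation}
This is the first equality in \eqref{eq:main}. For the second, $q(\z_G|\x)=q(\z_t|\x)\,q(\tilde\z|\z_t)$ and \eqref{eq:elbo} give
\[
\KL{q(\z_G|\x)}{p^G(\z_G)}=-H_t-\E_{q(\z_t|\x)}\big[\ELBO^G_t(\z_t)\big]
\]
on every grid. In the limit, $\cL(t;\x)=-H_t-\overline{\ELBO}_t(\x)$.
\end{proof}

The weighting is never differentiated, so jumps and the atom at $t=0$ need no separate treatment. Monotonicity only serves to make $p_w$ nonnegative. If $w(\lambda_t)$ is any right-continuous function of bounded variation, then \eqref{eq:cdf} defines a signed measure of total mass $w(\lambda_1)$. Since $\ell$ is integrable, the exchange in \eqref{eq:average} remains valid, and gives
\[
\cL_w(\x)=\int_{[0,1]}\cL(t;\x)\,p_w(dt)-w(\lambda_1)\,K.
\]
This is the formula of \citet{kg} for non-monotonic weightings.

\section{Conclusion and Discussion}

The theorem follows from the Gaussian marginals, the Markov property and the nonnegativity of the KL divergence. The proof also explains why the usual calculation ends in so simple an expression. The transition density does not involve the datapoint, so it cancels between the posterior and the model step. What survives is the difference between the curvatures of $-\log q(\z_s|\bu)$ and $-\log q(\z_t|\bu)$ in $\bu$, and these curvatures are the signal-to-noise ratios.

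For the same reason, non-isotropic noise costs no extra work. If the marginals are $\cN(A_t\x,\Sigma_t)$ and the process still has Gaussian transition densities, the same argument gives $D(\bu)=\frac12(\bu-\x)^\top(\Gamma_s-\Gamma_t)(\bu-\x)$, where $\Gamma_t:=A_t^\top\Sigma_t^{-1}A_t$.

\appendix

\section{Relationship with the reverse SDE}
\label{app:sde}

\citet{kg} compute with infinitesimal steps of the model \eqref{eq:model}, and also describe the model by a reverse SDE. They take for granted that the two descriptions have the same KL divergence. For completeness we verify this here.

The resulting entropy formula is classical, and is usually derived from Girsanov's theorem \citep{follmer,lehec}. \citet{huang} prove a related consistency result for the ELBO. We borrow the coordinates from stochastic localization \citep{montanari}, and the use of lower semicontinuity from \citet{lehec} and \citet{chen}.

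\subsection{The two path laws}

The linear SDE with marginals \eqref{eq:marginal} is $d\z=f_s\z\,ds+g_s\,d\mathbf{w}$, where $f_s=\alpha_s'/\alpha_s$ and $g_s^2=-\sigma_s^2\lambda_s'$. The reverse SDE of the model runs from $\z_1\sim p(\z_1)$ down to a fixed time $t$:
\[
d\z=\Big[f_s\z-g_s^2\,\frac{\alpha_s\xh(\z;\lambda_s)-\z}{\sigma_s^2}\Big]ds+g_s\,d\bar{\mathbf{w}}.
\]
Use $r=\gamma_s\in[a,b]:=[\gamma_1,\gamma_t]$ as the clock. Put $c_s:=\alpha_s/\sigma_s^2$, $\y_r:=c_s\z_s$ and $F(\y,r):=\xh(\y/c_s;\lambda_s)$. This change of variables is invertible, so it preserves KL divergences. Since $c_s'/c_s=\lambda_s'-f_s$ and $c_s^2g_s^2=-\gamma_s'$, the reverse SDE becomes
\begin{equation}
\y_r=\y_a+\int_a^r F(\y_\rho,\rho)\,d\rho+W_r,
\label{eq:P}
\end{equation}
where $W$ is a Brownian motion with $W_a=0$, independent of $\y_a$. Let $P$ be the law of $\y$ on $C([a,b],\R^d)$.

Under the forward process, $\mathrm{Cov}(\z_s,\z_{s'})=(\alpha_{s'}/\alpha_s)\sigma_s^2\I$ for $s\le s'$. So $\y$ is Gaussian with mean $r\x$ and covariance $\min(r,r')\I$. That is,
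\begin{equation}
\y_r=r\x+B_r
\label{eq:Q}
\end{equation}
for a standard Brownian motion $B$. Let $Q$ be its law on the same space.

\begin{theorem}
\label{thm:sde}
Suppose that $F$ is continuous and, uniformly in $r$, locally Lipschitz and of at most linear growth in $\y$, so that \eqref{eq:P} has a unique solution. Then $\KL{Q}{P}=\cL(t;\x)$.
\end{theorem}

We use three general facts about probability measures on Polish spaces \citep{dupuis}:
\begin{enumerate}
\item[(i)] The KL divergence is jointly lower semicontinuous under weak convergence.
\item[(ii)] If $\Phi$ is $Q$-integrable and $\E_Pe^{\Phi}\le1$, then $\KL{Q}{P}\ge\E_Q\Phi$.
\item[(iii)] The KL divergence of two joint laws is that of the marginals plus the expected KL divergence of the conditionals.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:sde}]
\textbf{Upper bound.} By \eqref{eq:Q}, a posterior step of length $\delta$ with datapoint $\bu$ adds an independent $\cN(\delta\bu,\delta\I)$ to $\y$. So $p^G$ is the Euler scheme for \eqref{eq:P}. For fixed $\y_a$ and $W$, subtracting $W$ turns it into Euler's method for the ODE $\mathbf{v}'=F(\mathbf{v}+W_r,r)$, which converges uniformly under our hypotheses. The linear interpolations of the grid values under $p^G$ and $q$ therefore converge in law to $P$ and $Q$. Interpolation is injective and so preserves the KL divergence. Now (i) gives $\KL{Q}{P}\le\cL(t;\x)$.

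\medskip\noindent
\textbf{Lower bound.} Define $W$ as a function of the path by \eqref{eq:P}, and put $\be_r:=\x-F(\y_r,r)$. Take a grid $a=r_0<\dots<r_n=b$, write $\Delta_i$ for an increment over $[r_i,r_{i+1}]$, and let
\[
\Phi:=\log\frac{q(\z_1|\x)}{p(\z_1)}+\sum_{i=0}^{n-1}\Big(\be_{r_i}\cdot\Delta_iW-\tfrac12\|\be_{r_i}\|^2\Delta_ir\Big).
\]
Under $P$, the increment $\Delta_iW\sim\cN(0,\Delta_ir\,\I)$ is independent of the path up to $r_i$. Integrating out the increments from last to first, and then $\z_1$, gives $\E_Pe^\Phi\le1$. Under $Q$, we have $\Delta_iW=\Delta_iB+\int_{r_i}^{r_{i+1}}\be_r\,dr$, and $\Delta_iB$ is centered and independent of $\be_{r_i}$. By linear growth and dominated convergence, $r\mapsto\be_r$ is continuous in $L^2(Q)$. So $\Phi$ is $Q$-integrable, and (ii) gives
\[
\KL{Q}{P}\ge K+\sum_{i=0}^{n-1}\int_{r_i}^{r_{i+1}}\E_Q\Big[\be_{r_i}\cdot\be_r-\tfrac12\|\be_{r_i}\|^2\Big]dr.
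\]
As the largest step tends to zero, the right side tends to $K+\frac12\int_a^b\E_Q\|\be_r\|^2dr$. By \eqref{eq:tail}, this is $\cL(t;\x)$.
\end{proof}

\subsection{The ELBO on path space}

Let $p(\z_t)$ be the Lebesgue density of (the absolutely continuous part of) the law of $\z_t$ under $P$. Factoring the joint density in \eqref{eq:elbo} into a marginal and a conditional gives the form of the ELBO that makes sense for paths:
\[
\ELBO_t(\z_t):=\log p(\z_t)-\KL{Q(\cdot|\z_t)}{P(\cdot|\z_t)}\;\le\;\log p(\z_t).
\]
Here $Q(\cdot|\z_t)$ is the forward process started at $\z_t$, which does not depend on $\x$. By Theorem \ref{thm:sde} and (iii),
\[
\cL(t;\x)=-H_t-\E_{q(\z_t|\x)}\big[\ELBO_t(\z_t)\big]\;\ge\;-H_t-\E_{q(\z_t|\x)}\big[\log p(\z_t)\big].
\]
Hence $\overline{\ELBO}_t(\x)=\E_{q(\z_t|\x)}[\ELBO_t(\z_t)]$, and Theorem \ref{thm:main} holds unchanged for the SDE model.

\end{document}
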